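# On the inconsistency of the MLE as an estimator of the learning rate in the Exp3 algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning models are usually fitted to the choices of one individual with the Maximum Likelihood Estimator (MLE). We show that for Exp3 with fixed positive losses this can fail completely, although the model is well specified and consistent estimators exist. If the initial preferences are fitted together with a small constant learning rate, the MLE almost surely ends up equal to the largest rate allowed, whatever the true one. If the rate has order $n^{-\alpha}$ and the best arm is unique, the MLE is consistent if and only if $\alpha\ge 1/2$. With two arms and a small constant rate, it is inconsistent even when the initial preferences are known. The failures all come from a monotonicity property of the likelihood that holds for arbitrary data. In contrast, when one of two arms has zero loss, the MLE attains the minimax rate, which we show to be $1/(\log\log n\cdot\log\log\log n\cdots)$.

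## 1. Introduction

### 1.1. Context

An animal faces two levers. Both are penalized, one more than the other, and we record which one it presses at each trial. How fast does this particular animal learn? The standard answer is to choose a learning algorithm and maximize its likelihood (Daw, 2011; Wilson & Collins, 2019). The animal may also prefer one lever from the start, and Wilson & Collins advise modelling such biases even when they are of no interest in themselves.

Aubert, Lehéricy & Reynaud-Bouret (2023) began the theoretical study of this practice, with the Exp3 algorithm (Auer et al., 2002) started from the uniform distribution. For a constant learning rate and two arms, one of which has zero loss, they proved a lower bound of order $(\log n)^{-1-\beta}$ for every $\beta>0$. They suggested that the truth might be as slow as a power of $1/\log^* n$. For a rate of order $n^{-\alpha}$, they proved polynomial bounds for an MLE that keeps only the first $O(n^\alpha)$ choices. Later oracle inequalities for penalized likelihoods (Aubert et al., 2024; 2025) rely on a Lipschitz parametrization, which is checked for bandit models on an initial stretch of trials.

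These results do not say whether the MLE used in practice, which keeps all the choices, finds the learning rate when that rate can be found. We show that in general it does not.

### 1.2. Why should the MLE fail?

The usual consistency proofs for observation-driven models require the recursion to forget its starting point (Douc et al., 2013; Blasques et al., 2018). Exp3 with positive losses amplifies perturbations instead. The fine digits of its starting point can therefore be tuned to anticipate later choices.

Related effects are known for chaotic systems observed with noise. Berliner (1991) described their irregular likelihoods, and Judd (2007) showed that false trajectories can be more likely than the true one. The closest result to ours is Proposition 4.5 in the arXiv version of McGoff & Nobel (2020): least squares over a family with positive entropy can be inconsistent when the noise is large enough. The idea that instability permits overfitting comes from these works. We prove that it happens in a standard learning algorithm, determine where the estimator goes, and locate the threshold. Unlike in the example of Neyman & Scott (1948), the number of parameters stays fixed. Inverse bandit methods (Guo et al., 2022; Petriconi et al., 2026) also observe a learner, but they estimate rewards or beliefs.

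### 1.3. Contributions

In Section 3, we prove that the profile likelihood increases with the learning rate, on a range of small rates, for any sequence of choices that alternates often enough.

In Section 4, we deduce that the MLE of a small constant rate is inconsistent, for any number of arms and any positive losses, and we construct a consistent estimator. With two arms, we also prove inconsistency in the exact one-parameter model of Aubert et al. (2023).

In Section 5, we find the threshold $\alpha=1/2$ for decreasing rates. In Section 6, we determine the minimax rate in the zero-loss case and show that the MLE attains it.

## 2. Model and notation

### 2.1. Notation

We observe choices $I_1^n=(I_1,\dots,I_n)$ among $K\ge2$ arms, with natural filtration $(\mathcal F_t)$. The losses $1\ge\pi_1\ge\dots\ge\pi_K$ are known and constant in time. Except in Section 6, we assume $\pi_K>0$. Let $\Theta=[r,R]$ with $0<r<R$, and let $\mathcal S$ be the set of probability vectors with $K$ positive entries. We write $x_\pm=\max(\pm x,0)$. The positive constants $c,C$ may change from line to line.

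### 2.2. Learning model: Exp3 with initial preferences

Take a rate $\delta>0$ and an initial distribution $\nu\in\mathcal S$. Under $\mathbb P_{\delta,\nu}$, the choice $I_t$ is drawn from $p_t=(p_{j,t})_{j\le K}$, which equals $\nu$ at $t=1$. Call $z_{j,t}=-\log p_{j,t}$ the *level* of arm $j$. If $I_t=k$, then, with $a=\delta\pi_k$ and $p=p_{k,t}$,

$$z_{j,t+1}=z_{j,t}+J_t\mathbf 1_{j=k}-\phi_t,\qquad J_t=\frac ap,\qquad \phi_t=-\log(1-p+pe^{-J_t}).\tag{1}$$

The *jump* $J_t$ is $\delta$ times the importance-weighted loss, and $\phi_t$ renormalizes. For uniform $\nu$, this is Algorithm 1 of Aubert et al. (2023). We often use

$$p(1-e^{-J_t})\le\phi_t\le a\le J_t,\qquad \mathbb E_{\delta,\nu}[J_t\mathbf 1_{I_t=j}\mid\mathcal F_{t-1}]=\delta\pi_j,\tag{2}$$

where $\phi_t\le a$ is Jensen's inequality. In particular, $\phi_t\ge a/2$ when $J_t\le1$.

The log-likelihood and its profile are

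$$\ell_n(\delta,\nu)=\sum_{t=1}^n\log p_{I_t,t},\qquad \ell_n^*(\delta)=\sup_{\nu\in\mathcal S}\ell_n(\delta,\nu).$$

The true rate is $\eta$, and the MLE $\widehat\eta_n$ is any maximizer of $\ell^*_n$ on $\Theta$. It exists because the update extends continuously to the closed simplex $\overline{\mathcal S}$. When $\nu$ is known to be uniform, we drop it from the notation and write $\widehat\eta_n^{\,u}$ for any maximizer of $\ell_n$ on $\Theta$.

## 3. Monotonicity of the likelihood

### 3.1. Reading the trajectory backwards

A pull of arm $k$ preserves the relative probabilities of the other arms. It sends $x=\log((1-p)/p)$ to $x+a(1+e^x)$, which is a diffeomorphism of $\mathbb R$. So, given the choices and $\delta$, the map $\nu\mapsto p_{n+1}$ is a diffeomorphism of $\mathcal S$.

As is classical for expanding maps, we parametrize trajectories by their endpoint. Let $\bar\ell_n(\delta,q)$ be the log-likelihood of the trajectory with rate $\delta$ that ends at $p_{n+1}=q$. It is smooth in $\delta$, and $\ell_n^*(\delta)=\sup_{q\in\mathcal S}\bar\ell_n(\delta,q)$.

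### 3.2. An inequality for arbitrary data

Cut time into consecutive blocks of $3w$ trials. Call a block *undecided* if there are two distinct arms, each of which is pulled in both its first third and its last third. Let $N_w$ be the number of undecided blocks completed by time $n$. It depends only on the data.

**Theorem 3.1.** *There are $R_0,c,C>0$, depending only on $K$ and $\pi_K$, such that for every $n$, every sequence $I_1^n$, every integer $w\ge2K$, every $q\in\mathcal S$ and every $\delta\in(0,R_0]$,*

$$\delta\,\frac{\partial\bar\ell_n}{\partial\delta}(\delta,q)\ \ge\ c\,\min\Big(\delta w,\frac1{\delta w}\Big)N_w-\frac C\delta.\tag{3}$$

*In particular, if $R\le R_0$ and $N_w\ge\frac{2C}{cr}\max(Rw,\frac1{rw})$, then $\ell_n^*$ and all the functions $\bar\ell_n(\cdot,q)$ are strictly increasing on $\Theta$, and $\widehat\eta_n=R$.*

*Proof.* See Section A.1 of the Appendix.

Nothing is assumed about how the choices were generated. To use the theorem in the well specified case, we must check that an Exp3 learner keeps hesitating. We decrease $R_0$ if necessary so that $R_0\le 1/(3600K)$.

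**Proposition 3.2.** *Fix $\nu\in\mathcal S$. Let $\eta\le R_0$ and $w=\lceil1/(100\eta)\rceil$. For fixed $\eta$, $N_w\to\infty$ almost surely under $\mathbb P_{\eta,\nu}$. If $\eta$ may depend on $n$ and $n\eta\to\infty$, then*

$$\mathbb P_{\eta,\nu}\big(N_w\ge n\eta/\log^2(n\eta)\big)\to1.$$

*Proof.* See Section A.2 of the Appendix.

### 3.3. Sketch of proof of Theorem 3.1

We use potentials, in the manner of the storage functions of Willems (1972).

1. Let $v_j=\delta\,\partial_\delta z_j$ at a fixed endpoint. The left side of (3) is $-\sum_t v_{I_t,t}$.
2. The main potential is a truncation of $\sum_jp_je^{v_j}/(\delta\pi_j)$. By convexity, its increment is at least $v_{I_t,t}$, plus a nonnegative gain, minus an error caused by the normalization $\phi_t$.
3. Two further potentials show that the total error is at most $C\sqrt\delta$ times the total gain, up to boundary terms.
4. Each undecided block forces a gain, while the boundary terms are $O(1/\delta)$.

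## 4. Constant learning rate

### 4.1. Unknown initial preferences

**Theorem 4.1.** *Let $\nu\in\mathcal S$ and $\eta\in\Theta$ with $\eta\le R_0$. Then, $\mathbb P_{\eta,\nu}$-almost surely, $\widehat\eta_n\ge\min(R,R_0)$ for all large $n$. In particular, if $R\le R_0$, then $\widehat\eta_n=R$ for all large $n$, whatever the true parameters.*

*Proof.* By Proposition 3.2 and Theorem 3.1, $\ell_n^*$ is eventually strictly increasing on $[r,\min(R,R_0)]$. ∎

The failure is by a wide margin. If $\eta<R\le R_0$, integrating (3) gives $\ell_n^*(R)-\ell_n^*(\eta)\ge c'n/\log^2n$ with probability tending to one, for some $c'>0$. Neither a bounded log-prior nor a penalty of AIC or BIC size can compensate for this gap.

The data nevertheless determine the learning rate.

**Theorem 4.2.** *For any $\Theta$, there is an estimator $\widetilde\eta_n$ such that $\widetilde\eta_n\to\eta$ almost surely under $\mathbb P_{\eta,\nu}$, for every $\eta\in\Theta$ and every $\nu\in\mathcal S$.*

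*Proof.* See Section A.3 of the Appendix.

This estimator is not meant for practical use. It shows that $\eta$ is a measurable function of the infinite sequence of choices. By the martingale argument of Doob (1949), for any prior on $\Theta\times\mathcal S$, the posterior mean of $\eta$ is then consistent at prior-almost every parameter.

### 4.2. Known initial preferences

With two arms, no nuisance parameter is needed, because the fine digits of $\delta$ can play the role of $\nu$.

**Theorem 4.3.** *Let $K=2$, let $\nu$ be uniform and known, and let $0<\delta_1<\min(R,R_0)$. There are $\eta_*\in(0,\delta_1)$ and $c_*>0$ such that, for all $0<r\le\eta\le\eta_*$,*

$$\mathbb P_\eta\big(\widehat\eta_n^{\,u}\ge\delta_1\text{ for all large }n\big)\ge c_*.$$

*Proof.* See Section A.4 of the Appendix.

Our constant $c_*$ is very small, but it does not depend on $\eta$, whereas the ratio $\delta_1/\eta$ can be arbitrarily large.

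## 5. Decreasing learning rate

Now let the true rate be $\eta_0n^{-\alpha}$, with $\alpha\in(0,1)$ known, and with $\eta_0\in\Theta$ and $\nu\in\mathcal S$ fixed and unknown. Let $\widehat\eta_0$ maximize $\delta_0\mapsto\ell_n^*(\delta_0n^{-\alpha})$ on $\Theta$. No smallness condition on $R$ is needed here.

**Theorem 5.1.** *Assume $\pi_{K-1}>\pi_K>0$.*

1. *If $\alpha<1/2$, then $\widehat\eta_0=R$ with probability tending to one.*
2. *If $\alpha\ge1/2$, then $\widehat\eta_0\to\eta_0$ in probability.*
3. *For every $\alpha\in(0,1)$, a consistent estimator of $\eta_0$ exists.*

*Proof.* See Section A.5 of the Appendix.

Informally, the first $n^\alpha$ trials provide evidence of order $n^\alpha$ against a wrong rate. The later trials allow overfitting of order $n^{1-\alpha}$, up to slowly varying factors. The two orders cross at the usual regret tuning $n^{-1/2}$ of Exp3. This gives a further reason for the truncation of Aubert et al. (2023): when $\alpha<1/2$ and $\nu$ is fitted, the late observations mislead the MLE.

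## 6. Minimax rate in the zero-loss case

Let $K=2$, $\pi_1>\pi_2=0$, and let $\nu$ be uniform and known. Define $\Lambda(x)=1$ for $x\le1$ and $\Lambda(x)=x\Lambda(\log x)$ for $x>1$. Put

$$\psi_n=\frac1{\Lambda(\log\log n)}=\frac1{\log\log n\cdot\log\log\log n\cdots},$$

where the product keeps the factors larger than one.

**Theorem 6.1.** *There are $c,C>0$, depending on $r,R,\pi_1$, such that for all large $n$,*

$$\sup_{\eta\in\Theta}\mathbb E_\eta|\widehat\eta_n^{\,u}-\eta|\le C\psi_n.$$

*Conversely, with the infimum taken over all estimators,*

$$\inf_{\widetilde\eta}\sup_{\eta\in\Theta}\mathbb E_\eta|\widetilde\eta-\eta|\ge c\psi_n$$

*for infinitely many $n$, and for all large $n$ if $2R>r(3+e^{2r\pi_1})$.*

*Proof.* See Section A.6 of the Appendix.

The problem is thus harder than the logarithmic bound of Aubert et al. (2023) shows, as they expected. On a fixed interval $\Theta$, however, the rate is much faster than any power of $1/\log^*n$.

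Information arrives only when arm 1 is pulled. In their simulation ($\eta=0.3$, $\pi_1=0.8$), the first five pulls take about 87 trials on average and the sixth about $10^9$. This accounts for the flat error curve they report between $n=500$ and $n=30000$.

## 7. Conclusion

In the zero-loss case, where estimation is nearly impossible, the MLE is rate optimal. With positive losses it can converge to the wrong value, while consistent estimators exist.

Our results concern the global maximizer of the exact likelihood, which a numerical optimizer may miss. The constant $R_0$ is small and we have not optimized it. We leave open large constant rates, and constant rates with $K\ge3$ and known initial preferences.

## Appendix A. Proofs

### A.1. Proof of Theorem 3.1: monotonicity

Constants depend only on $K$ and $\pi_K$, and we assume $\delta\le1/2$. A dot denotes $\delta\,\partial_\delta$ with the data and $q$ fixed. Let $v_{j,t}=\dot z_{j,t}$ and $s_t=v_{I_t,t}$. Then

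$$\sum_jp_{j,t}v_{j,t}=0,\qquad v_{j,n+1}=0,\qquad \delta\,\partial_\delta\bar\ell_n=-\sum_ts_t.$$

**Step 1: one trial.** We drop the index $t$, use a prime for time $t+1$, and write $\Delta$ for increments. The pulled arm is $k$, and $a,p,J,\phi$ are as in (1). Let $M=e^{-\phi}\ge\max(1/2,1-p)$. Since $\dot p=-ps$ and $\dot J=J(1+s)$, differentiating (1) gives

$$v_j'=v_j+J(1+s)\mathbf 1_{j=k}-\phi+\rho,\qquad \rho:=\phi-\dot\phi=\kappa+\beta s,\tag{4}$$

where

$$\beta=\frac pM\int_0^Jue^{-u}\,du,\qquad \kappa=\phi-\frac{pJe^{-J}}M=p(1-p)\int_0^J\frac{ue^{-u}\,du}{(1-p+pe^{-u})^2}.$$

The last identity is checked by differentiating in $J$ at fixed $p$. With $\mu=\min(J,1/J)$, we have $p\min(J^2,1)=a\mu$. Hence

$$c\delta\mu\le\beta\le C\delta\mu,\qquad (1-p)M\beta\le\kappa\le2(1-p)\beta.\tag{5}$$

Put $b_j=p_j(4+|v_j|)$ and define the nonnegative quantities

$$\sigma=s\big(\min(e^s,1/p)-1\big),\qquad \Gamma=\sigma+\rho_+/\delta,$$

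$$D=\mu(1-p+|s|),\qquad H=\phi\min\Big(1,\frac1\delta\sum_{j\ne k}b_j\Big).$$

By (5), $|\rho|\le C\delta D$. Below, sums without an index run over the $n$ trials.

**Step 2: the main potential.** Let $\Psi(x)=e^{-x}$ for $x\ge0$ and $\Psi(x)=1-x$ for $x<0$. This function is positive and convex. Set

$$V=\sum_j\frac{\Psi(z_j-v_j)}{\delta\pi_j},\qquad \omega_j=-\Psi'(z_j-v_j)=\min(1,p_je^{v_j}).$$

By (1) and (4), $\Delta(z_j-v_j)=-Js\mathbf 1_{j=k}-\rho$. Convexity gives

$$\Delta V\ge\frac{s\,\omega_k}p+\rho\sum_j\frac{\omega_j}{\delta\pi_j}.$$

The first term equals $s+\sigma$. Jensen's inequality gives $\sum_jp_je^{v_j}\ge1$, so $1\le\sum_j\omega_j\le K$. Therefore $\Delta V\ge s+\Gamma-C\rho_-/\delta$. Since $V\ge0$, and $V\le1/(\delta\pi_K)$ at time $n+1$,

$$-\sum s\ \ge\ \sum\Gamma-C\sum\frac{\rho_-}\delta-\frac C\delta.\tag{6}$$

**Step 3: two auxiliary potentials.** Let $W=\sum_j(1+v_j)_-$. By (4),

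$$1+v_j'=(1+v_j)(1+J\mathbf 1_{j=k})-\phi+\rho,$$

so $\Delta W\ge J(1+s)_--K\rho_+$. As $W\ge0$ and $W$ vanishes at time $n+1$,

$$\sum J(1+s)_-\le K\delta\sum\Gamma.\tag{7}$$

Next, let $U=\sum_jf(b_j)$ with $f(b)=\log(1+b/\delta)$. We claim that $\Delta U\ge H/8-CD$. Each term of $U$ is $\frac14$-Lipschitz in $v_j$. At a cost of at most $K|\rho|/4\le CD$, we may therefore replace $v'_j$ by $v_j'-\rho$. Write $\tilde b_j$ for the resulting value of $b_j'$.

For $j\ne k$, we have $\tilde b_j\ge e^\phi(1-\phi/4)b_j\ge(1+\phi/2)b_j$. Thus

$$f(\tilde b_j)-f(b_j)\ge\log\Big(1+\frac\phi2\,\frac{b_j}{\delta+b_j}\Big)\ge\frac\phi8\min(1,b_j/\delta).$$

Together, these terms contribute at least $H/8$.

For $j=k$, put $\theta=J-\phi=\log(p+(1-p)e^J)\ge0$. Then

$$\tilde b_k=pe^{-\theta}\big(4+|s(1+J)+\theta|\big)\ge e^{-5\theta/4}b_k.$$

The function $f$ is nonnegative, increasing and 1-Lipschitz in $\log b$. So the $k$-th term decreases by at most $\min(5\theta/4,\,b_k/\delta)$. If $J\le1$, then $\theta\le2(1-p)J\le2D$. If $J>1$, then $p\le1/2$ and $b_k/\delta\le(4+|s|)/J\le8D$. This proves the claim.

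Since $U\ge0$, and $U\le4/\delta$ at time $n+1$,

$$\sum H\le C\sum D+C/\delta.\tag{8}$$

**Step 4: absorbing the error.** We show that at every trial

$$D\le C\Gamma+C\sqrt\delta\,H,\qquad \frac{\rho_-}\delta\le C\sqrt\delta\,(\Gamma+H)+CJ(1+s)_-.\tag{9}$$

If $s\ge-(1-p)/4$, then (5) gives $\rho\ge\beta(1-p+|s|)/5\ge c\delta D$, and both bounds follow. Otherwise $s<0$ and $D\le5\mu|s|$, and there are two cases.

- *Suppose $|s|\ge1/8$.* Then $\Gamma\ge|s|/9\ge1/72$, so $D\le C\Gamma$. Also $\kappa\ge(1-p)^2\beta\ge(1-2p)\beta$, so $\rho_-\le\beta((1+s)_-+2p)$. Using $\beta\le C\delta J$ and $Jp\le\delta$, we get $\rho_-/\delta\le CJ(1+s)_-+C\delta\Gamma$.
- *Suppose $|s|<1/8$.* Then $p>1/2$ and $J\le2\delta$, so $D\le10\delta|s|$ and $\phi\ge c\delta$. Since $\sum_{j\ne k}b_j\ge|\sum_{j\ne k}p_jv_j|=p|s|$, we have $H\ge c\min(\delta,|s|)$. Also $\Gamma\ge s^2/2$. The inequality $\delta|s|\le\sqrt\delta(\min(\delta,|s|)+s^2)$ now gives $D\le C\sqrt\delta(\Gamma+H)$. Both bounds follow, because $\rho_-/\delta\le CD$.

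For $\delta$ small enough, (8) and the first bound in (9) give

$$\sum(D+H)\le C\sum\Gamma+C/\delta.$$

The second bound in (9), with (7), then gives $\sum\rho_-/\delta\le C\sqrt\delta\sum\Gamma+C/\delta$. Insert this in (6). If $R_0$ is small enough, then for $\delta\le R_0$,

$$-\sum s\ \ge\ \frac12\sum\Gamma-\frac C\delta\ \ge\ c\sum(\sigma+D+H)-\frac C\delta.\tag{10}$$

**Step 5: an undecided block.** It remains to show that each undecided block contributes at least $c\min(\delta w,1/(\delta w))$ to the last sum. Put $\lambda=\max(1,\delta w)$. The sum of the $\phi_t$ over the block is at most $3\lambda$.

First suppose that some arm $k$ has successive pulls $t<t'$ in the block with $J_t\ge1$. If $J_t\le20\lambda$, then $D_t\ge1/(40\lambda)$. If $s_t\le-1/2$, then $\sigma_t\ge1/8$. If the sum of the $|\rho|$ over the block is at least 1, then that of the $D$ is at least $c$. If none of these holds, (4) and (1) give

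$$1+s_{t'}\ge J_t/2-3\lambda-1\ge6,\qquad z_{k,t'}\ge J_t-3\lambda\ge17,$$

so $\sigma_{t'}\ge1$. In every case the block contributes at least $c/\lambda$.

Otherwise, every pull in the block has $J<1$, except possibly the last pull of each arm. Take $t$ in the middle third. Some arm $j\ne I_t$ is pulled in both outer thirds. Its most recent pull before $t$ has $J<1$, which leaves it with probability at least $\delta\pi_j/e$. This probability has since only increased, so $b_{j,t}\ge\delta\pi_K$. All but at most $K$ such times $t$ also have $J_t<1$, hence $H_t\ge c\delta$. The block contributes at least $c\delta(w-K)\ge c\delta w/2$.

This proves (3). Under the condition on $N_w$, the right side of (3) is at least $C/r$ on $\Theta$, uniformly in $q$. Integrating and taking the supremum over $q$ gives the last assertion. ∎

### A.2. Proof of Proposition 3.2: undecided blocks

Let $B=900$, so that $KB\eta\le1/4$. Let $p^{(2)}$ be the second largest probability, and call $d=(\log(B\eta/p^{(2)}))_+$ the *depth*. Split time into successive *attempts*, each with up to two phases.

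**First phase.** While $d>0$, one arm, the leader, has probability at least $3/4$. If another arm is pulled, the attempt ends in failure. A pull of the leader keeps it in the lead and multiplies all other probabilities by at least $e^{\eta\pi_K/2}$. So the phase lasts at most $1+Cd/\eta$ trials.

Along the path where only the leader is pulled, each other arm satisfies $\sum_tp_{j,t}\mathbf 1\{p_{j,t}\le u\}\le Cu/\eta$ for all $u>0$. Taking $u=B\eta$ shows that depth zero is reached with probability at least $c$. Taking $u=\eta/y$ shows that a failure with jump $J\ge y$ has probability at most $C/y$. After a failure, the pulled arm has probability at least $\eta\pi_Ke^{-J}/J$, so the new depth is at most $C+2J$.

**Second phase.** At depth zero, two arms have probability at least $B\eta$. Run $6w$ trials, which contain a complete block, and end the attempt.

Let $X$ be the sum of the jumps of these two arms during the phase. By (2), $\mathbb EX\le12w\eta\le1/4$. Both probabilities stay above $B\eta e^{-X}$, so the final depth is at most $X$. The probability that $X\le1$ and that one of the two arms is missed in one of the outer thirds is at most $4e^{-B\eta w/e}<1/4$. So the block is undecided with probability at least $1/2$.

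**Counting.** Given the past, each attempt produces an undecided block with probability at least $c$. It lasts at most $C(1+d)/\eta$ trials, where $d$ is its initial depth, and its final depth exceeds $y$ with probability at most $C/y$. The conditional Borel–Cantelli lemma gives the first assertion.

As $m\to\infty$, Azuma's inequality shows that $m$ attempts produce at least $cm/2$ undecided blocks with probability tending to one. Their depths are all at most $m^2$ with probability $1-O(1/m)$, and $\mathbb E\min(d,m^2)=O(\log m)$. By Markov's inequality, their total duration is at most $m\log^{3/2}m/\eta$ with probability tending to one. These bounds are uniform in $\eta$. Take $m=\lceil(2/c)\,n\eta/\log^2(n\eta)\rceil$. ∎

### A.3. Proof of Theorem 4.2: a consistent estimator

Constants depend on $K,\pi,r,R$. All estimates are uniform in $\eta\in\Theta$ and in the starting distribution.

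**Step 1: the learner is usually close to a vertex.** Let $g$ be continuous on $\Theta\times\overline{\mathcal S}$ and zero whenever $p$ is a vertex. We claim that

$$\sup_{\eta,\nu}\Big|\frac1m\sum_{t\le m}\mathbb E_{\eta,\nu}\,g(\eta,p_t)\Big|\to0.\tag{11}$$

The chain $(\eta,p_t)$ is Feller on a compact space. Every weak limit of its time-averaged laws, along any sequence of starting points, is therefore invariant. So it suffices to show that every ergodic invariant law is carried by the vertices.

Under such a law, $\eta$ and the support of $p_t$ are constant. For $j$ in the support, (1), (2) and the ergodic theorem give $z_{j,t}/t\to\eta\pi_j-\mathbb E\phi_1$. By stationarity this limit is zero, so $\eta\pi_{I_1}=\mathbb E\phi_1$ almost surely. But if the support has two or more arms, Jensen's inequality is strict and $\phi_1<\eta\pi_{I_1}$. This contradiction proves (11).

We apply (11) to the conditional means of $\eta\pi_{I_t}-\phi_t$ and of $1-p_{I_t,t+1}$ given $p_t$. Both are continuous and vanish at the vertices.

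**Step 2: waiting times measure levels.** Start with $z_{j,1}=h$. Let $\tau$ be the first pull of $j$, and let $S=\sum_{t\le\tau}\pi_{I_t}$. Until $\tau$ the level of $j$ decreases. At each trial the most likely arm is pulled with probability at least $1/K$. By (2), this either ends the wait or lowers the level by at least $c$.

The expected number of times $t\le\tau$ at which the level lies in a given unit interval is thus at most $C$. Consequently, $\mathbb E\tau\le C(1+h)$ and $\mathbb P(z_{j,\tau}>x)\le Ce^{-x}$.

Cut the wait into pieces of a large fixed length. The Markov property and (11) give $\mathbb E\sum_{t\le\tau}(\eta\pi_{I_t}-\phi_t)\le\epsilon h+C_\epsilon$ for every $\epsilon>0$. Since $\sum_{t<\tau}\phi_t=h-z_{j,\tau}$,

$$\mathbb E|\eta S-h|\le\epsilon h+C_\epsilon.\tag{12}$$

**Step 3: a statistic with mean close to $A/\eta$.** Fix $A>0$ and a time $t$. Let $j$ be the smallest arm different from $I_t$, and let $T<T'$ be its next two pulls. Define the observable quantities

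$$S'=\sum_{T<u\le T'}\pi_{I_u},\qquad X_t=\pi_{I_{T-1}}\min(S'/\pi_j,\,e^A).$$

We claim that as $A\to\infty$, uniformly on the event $\{z_{j,t+1}>A\}$,

$$\mathbb E[X_t\mid\mathcal F_t]=A/\eta+o(A).\tag{13}$$

Let $Y=1/p_{j,T}$ and $X_t^0=\pi_{I_{T-1}}\min(Y,e^A)$. Summing over the possible values of $T$,

$$\mathbb E[X_t^0\mid\mathcal F_t]=\mathbb E\Big[\sum_{t<u\le T}\pi_{I_{u-1}}\min(1,e^{A-z_{j,u}})\ \Big|\ \mathcal F_t\Big].$$

By Step 2, the terms with level above $A$ contribute $O(1)$. With probability $1-O(e^{-A})$, the level enters $(A-R,A]$ by time $T$. By (12), the remaining terms then contribute $A/\eta+o(A)$. So (13) holds for $X_t^0$, and $\mathbb E[\min(Y,e^A)\mid\mathcal F_t]\le CA$.

After time $T$, the level of $j$ is $\log Y+\eta\pi_jY-\phi_T$. Hence (12) gives $\mathbb E[\,|S'/\pi_j-Y|\mid\mathcal F_T]\le\epsilon Y+C_\epsilon$ for every $\epsilon>0$. For $x\ge0$,

$$|\min(x,e^A)-\min(Y,e^A)|\le|x-Y|\min(1,e^A/Y).$$

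Therefore $\mathbb E[\,|X_t-X_t^0|\mid\mathcal F_t]\le C\epsilon A+C_\epsilon$, which proves (13).

**Step 4: averaging.** Put $A_i=\frac14\log(i+1)$. By (11), choose $m_i$ such that the average of $\mathbb E(1-p_{I_t,t+1})$ over $m_i$ consecutive trials is always at most $e^{-2A_i}$.

Stage $i$ computes the average $Z_i$ of $X_t/A_i$ over $m_i$ consecutive times, with $A=A_i$. It ends when these variables have all been observed, which takes a finite time by Step 2. The next stage then starts.

Given the earlier stages, the expected fraction of times at which the condition in (13) fails is at most $e^{-A_i}$. Since $X_t\le e^{A_i}$, the conditional mean of $Z_i$ is $1/\eta+o(1)$. Moreover $|Z_i|\le Ci^{1/4}$. The strong law for martingale differences gives $k^{-1}\sum_{i\le k}Z_i\to1/\eta$ almost surely. Take $\widetilde\eta_n$ to be the inverse of this average over the stages completed by time $n$, and $r$ if there is none. ∎

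### A.4. Proof of Theorem 4.3: uniform start

Use the state $x=\log(p_{2,t}/p_{1,t})$, which starts at 0. A pull of arm 1 adds $\delta\pi_1(1+e^x)$, and a pull of arm 2 subtracts $\delta\pi_2(1+e^{-x})$. Let $\delta_2=\min(R,R_0)$.

**Step 1: both arms keep being pulled.** Start the true process with $\eta\le R_0$ and both probabilities at least $3/8$. Let $T_i$ be the time of the $i$-th pull of a given arm $j$, with $T_0=0$. Each pull of $j$ lowers its probability by at most $\eta$. Hence $\mathbb E(T_{i+1}-T_i)\le4$ for $i\le1/(8\eta)$.

While arm $j$ has probability below $1/2$, each pull of the other arm lowers its level by at least $\eta\pi_2/2$. Also $\mathbb Ez_{j,T_i+1}\le1+\eta\,\mathbb ET_i$ by (2). Thus, for every $i$,

$$\mathbb E(T_{i+1}-T_i)\le3+\frac2{\pi_2}\Big(\frac1\eta+\mathbb ET_i\Big).$$

For $i>1/(8\eta)$ we may replace $1/\eta$ by $8i$. It follows that $\mathbb ET_i\le C^i$, with $C$ independent of $\eta$.

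Put $C_1=8C$. Call a sequence *regular* if, for all $i\ge1$, each arm is pulled $i$ times by time $C_1^i$. By Markov's inequality, the true sequence is regular with probability at least $1-2\sum_{i\ge1}8^{-i}>1/2$.

**Step 2: escape along regular sequences.** Define $L_{i+1}=\delta_1\pi_2e^{L_i/2}$. Choose $L_0\ge4C_1$ so large that $L_{i+1}\ge\max(C_1L_i,e^{L_i/4})$ for all $i$.

Drive the recursion with rate $\delta_2$ by a regular sequence, starting from $x\ge L_0$. By induction, $x\ge L_i$ just after the $i$-th pull of arm 1. Indeed, until the next such pull, $x$ stays above $L_i-2C_1^{i+1}\ge L_i/2$. After $n$ trials, $x$ therefore exceeds a tower of exponentials whose height is of order $\log n$. Symmetrically, with rate $\delta_1$ and a start below $-L_0$, the same holds for $-x$.

**Step 3: a separating prefix.** Let $x_k(\delta)$ be the state after $k$ initial pulls of arm 1. The recursion gives $x_k(\delta_2)-x_k(\delta_1)\to\infty$, and hence $x_{k+1}(\delta_2)/x_{k+1}(\delta_1)\to\infty$.

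Follow these $k$ pulls by $m=\lceil(x_k(\delta_1)+L_0)/(\delta_1\pi_2)\rceil$ pulls of arm 2. The state at rate $\delta_1$ is then at most $-L_0$. For $k$ large, the state at rate $\delta_2$ is at least $x_k(\delta_2)-2m\ge L_0$.

Fix such a prefix, of length $l$, and set $\eta_*=\min(\delta_1/2,1/(8l))$. If $\eta\le\eta_*$, both true probabilities stay at least $3/8$ along it. So the data consist of this prefix followed by a regular sequence with probability at least $c_*=(3/8)^l/2$.

**Step 4: conclusion.** Work on this event. We have $\mathbb P_\eta(e^{\ell_n(\eta)}<4^{-n})\le2^{-n}$. Hence, almost surely for large $n$, the likelihood of the MLE is at least $4^{-n}$. Each of its jumps is then at most $R4^n$, and its final state is at most $Rn4^n$ in absolute value.

By Step 2 and the intermediate value theorem, for large $n$ some $\delta\in[\delta_1,\delta_2]$, also started from $x=0$, has exactly the same final state. By Proposition 3.2 and Theorem 3.1, all the functions $\bar\ell_n(\cdot,q)$ are eventually strictly increasing on $[r,\delta_2]$. If $\widehat\eta_n^{\,u}<\delta_1$, this $\delta$ would have a strictly larger likelihood than the MLE, which is impossible. ∎

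### A.5. Proof of Theorem 5.1: the threshold

Put $\varepsilon=n^{-\alpha}$ and $\eta=\eta_0\varepsilon$. Constants do not depend on $n$.

For assertion 1, take $w$ as in Proposition 3.2. On the interval $\varepsilon\Theta$, the condition of Theorem 3.1 holds once $N_w\ge Cn^\alpha$. With probability tending to one, $N_w\ge cn^{1-\alpha}/\log^2n$, which suffices when $\alpha<1/2$.

For assertion 2, we combine a test with a covering argument, a classical method (see for instance Wong & Shen, 1995). In the notation of (1), for rates at most $1/2$,

$$0\le a-\phi=\int_0^J\frac{p(1-p)(1-e^{-u})}{1-p+pe^{-u}}\,du\le2a(1-p)\min(J,1).\tag{14}$$

**Step 1: a test.** For $\theta=(\delta_0,\nu')\in\Theta\times\overline{\mathcal S}$, write $\mathbb P_\theta$ and $\ell_n(\theta)$ for the law and log-likelihood with rate $\delta_0\varepsilon$. The true parameter is $\theta_0=(\eta_0,\nu)$. Let $y^\theta(u)$ be the probability vector proportional to $(\nu'_je^{-\delta_0\pi_ju})_j$. It solves $dy_j/du=\delta_0y_j(\langle y,\pi\rangle-\pi_j)$.

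With $(e_k)$ the canonical basis, the update reads $p_{t+1}-p_t=(e^{\phi_t}-1)(p_t-e_{I_t})$. This increment is $O(\varepsilon)$. By (14), its conditional mean is $\varepsilon$ times the vector field above, up to $O(\varepsilon^2)$.

Fix $M,\zeta>0$. By the Azuma and Gronwall inequalities, uniformly in $\theta$ and outside an event of $\mathbb P_\theta$-probability at most $Ce^{-c/\varepsilon}$,

$$\max_{t\le M/\varepsilon}\|p_t-y^\theta(t\varepsilon)\|\le\zeta,\qquad d_n(\theta):=\max_{t\le1/\varepsilon}\Big\|\varepsilon\sum_{u\le t}e_{I_u}-\int_0^{t\varepsilon}y^\theta\Big\|\le\zeta.\tag{15}$$

Fix $\gamma>0$ and let $F=\{\theta:|\delta_0-\eta_0|\ge\gamma\}$. Since $\pi_1>\pi_K$, no $\theta\in F$ has $y^\theta=y^{\theta_0}$ on $[0,1]$. By compactness, for $\zeta$ small and $n$ large, the event $\mathcal E_n=\{d_n(\theta_0)\le\zeta\}$ implies that $d_n>\zeta$ on $F$ and that every arm is pulled. Thus

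$$\mathbb P_{\theta_0}(\mathcal E_n)\to1,\qquad \sup_{\theta\in F}\mathbb P_\theta(\mathcal E_n)\le Ce^{-cn^\alpha}.\tag{16}$$

This also shows that any minimizer of $d_n$ is consistent, which is assertion 3.

**Step 2: the likelihood of the true parameter.** We find $h_n$ such that $\mathbb P_{\theta_0}(\ell_n(\theta_0)\ge-h_n)\to1$. If $\alpha>1/2$, take $h_n=n\log(2K)$. If $\alpha=1/2$, we claim that some $h_n=o(\sqrt n\log n)$ works.

Let $g_t=\langle p_t,\pi\rangle-\pi_K\ge c(1-p_{K,t})$. From $\mathbb Ez_{K,n+1}\ge0$, (2) and (14),

$$\eta\sum_{t\le n}\mathbb Eg_t\le z_{K,1}+4\eta^2\sum_{j<K}\sum_{t\le n}\mathbb E\min(1,p_{j,t}/\eta)=O(1).\tag{17}$$

Fix $j<K$. Put $L=\log(1/\eta)$ and $f(b)=\limsup_nn^{-1}\sum_{t\le n}\mathbb P(z_{j,t}\le L+b)$. With $b'=b+e^b$, the conditional mean increment of $\min(z_{j,t},L+b')$ is at least

$$\eta\pi_j\mathbf 1\{z_{j,t}\le L+b\}-\eta\pi_K\mathbf 1\{z_{j,t}\le L+b'+1\}-\eta g_t.$$

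Its total increase is $O(\log n)$. Summing and dividing by $n\eta$ gives $\pi_jf(b)\le\pi_Kf(b'+1)$. Taking the supremum over $b$ shows that $f=0$. The right side of (17) is therefore $z_{K,1}+o(1)$.

By (15), $\eta\sum_{t\le M\sqrt n}\mathbb Eg_t$ converges to $z_{K,1}+\log y_K^{\theta_0}(M)$, which tends to $z_{K,1}$ as $M\to\infty$. Hence for each $\epsilon>0$ there is $M$ such that $\sum_{t>M\sqrt n}\mathbb E(1-p_{K,t})\le\epsilon\sqrt n$ for large $n$.

The entropy of $p_t$ is at most $u\log(eK/u)$, where $u=1-p_{K,t}$. By concavity,

$$\mathbb E[-\ell_n(\theta_0)]\le M\sqrt n\log K+\epsilon\sqrt n\log(eK\sqrt n/\epsilon).$$

So this expectation is $o(\sqrt n\log n)$, and Markov's inequality proves the claim.

**Step 3: sensitivity.** Write $\nu'_j\propto e^{-x_j}$. We show that the gradient of $\ell_n$ in the coordinates $(\log\delta_0,x)$ is at most $e^{o(n^\alpha)}$, uniformly over all data and parameters with $\ell_n\ge-h_n-1$.

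At such a point, every pulled arm has level at most $Cn$. A pull with $J_t\ge n^2$ leaves the arm with probability at most $e^{-J_t/2}$ until time $n$, so that arm is never pulled again. Call it *retired*.

Let $\partial$ be a derivative in a direction of supremum norm one. Let $u_j$ be the derivative of $x_j$ plus the sum of the past jumps of arm $j$. Then $\partial z_k=\sum_jp_j(u_k-u_j)$, and a pull of $k$ changes only $u_k$, by at most $J_t(1+|\partial z_k|)$. Set $m_1=1$ and

$$m_{t+1}=\big(1+2J_t(1-p_{I_t,t})+1/n\big)m_t+n^2\quad\text{if }J_t<n^2,$$

with $m_{t+1}=m_t$ otherwise.

By induction, for large $n$, we have $|u_j|\le m_t$ for arms that are not retired and $p_j|u_j|\le m_t/(Kn^3)$ for retired arms. Indeed, these bounds give $|\partial z_k|\le(2(1-p_k)+n^{-3})m_t\le3m_t$ for the pulled arm. At retirement, the new $|u_k|$ is at most $5J_tm_t$, and $5J_te^{-J_t/2}\le1/(Kn^3)$. Consequently,

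$$|\partial\ell_n|\le Cn^4e^{\Sigma},\qquad \Sigma=\sum_{t:\,J_t<n^2}\log\big(1+2J_t(1-p_{I_t,t})\big).$$

For each arm, set aside its last pull with $J_t<n^2$. This pull contributes $O(\log n)$ to $\Sigma$ and occurs at level $O(\log n)$. By (1), the earlier jumps of that arm sum to at most $Cn^{1-\alpha}$. Thus $\Sigma\le Cn^{1-\alpha}$, which is $o(n^\alpha)$ if $\alpha>1/2$.

Now let $\alpha=1/2$. Pulls with probability $p\ge n^{-1/4}$ satisfy $J(1-p)\le Cn^{-1/4}\log(1/p)$, so they contribute at most $Cn^{-1/4}(h_n+1)=o(\sqrt n)$. There are at most $4(h_n+1)/\log n=o(\sqrt n)$ other pulls. Since $\log(1+2J)\le\epsilon J+C_\epsilon$, these contribute at most $C\epsilon\sqrt n+o(\sqrt n)$ for every $\epsilon>0$. Again $\Sigma=o(n^\alpha)$.

**Step 4: covering.** Suppose $\mathcal E_n$ holds and $\ell_n(\theta)\ge-h_n$ for some $\theta\in F$. Every arm is pulled, so its initial level lies in $[0,Cn]$. By Step 3, there is a deterministic grid $G\subset F$ of size $e^{o(n^\alpha)}$ containing a point $\theta'$ with $\ell_n(\theta')\ge\ell_n(\theta)-1$. The gradient bound applies along the whole segment from $\theta$ to $\theta'$, because the segment is too short for $\ell_n$ to drop by one.

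Summing over the sequences in $\mathcal E_n$ for which the MLE lies in $F$, and using (16), we get

$$\mathbb P_{\theta_0}(|\widehat\eta_0-\eta_0|\ge\gamma)\le o(1)+e\sum_{\theta'\in G}\mathbb P_{\theta'}(\mathcal E_n)\to0.\qquad∎$$

### A.6. Proof of Theorem 6.1: the zero-loss case

Let $x_0=0$, $x_{i+1}=x_i+\delta\pi_1(1+e^{x_i})$ and $q_i=1/(1+e^{x_i})$. As observed by Aubert et al. (2023), the waiting times $G_0,G_1,\dots$ for successive pulls of arm 1 are independent and geometric with parameters $q_i$.

Each $x_i$ increases with $\delta$. For two rates in $\Theta$, the differences $h_i=|x_i(\delta)-x_i(\eta)|$ satisfy

$$h_i\le\vartheta^{\,m-i}h_m\quad(i\le m),\qquad \vartheta=1/(1+r\pi_1).\tag{18}$$

**Step 1: derivatives.** The function $g(u)=\log\Lambda(e^u)$ vanishes for $u\le0$ and satisfies $g(u)=u+g(\log u)$ for $u>0$. By induction its slope lies in $[0,2]$. Thus

$$\Lambda(x)\le\Lambda(y)\le(y/x)^2\Lambda(x)\qquad(0<x\le y).\tag{19}$$

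Let a prime denote the derivative in $\delta$. Then $x'_{i+1}=(1+\delta\pi_1e^{x_i})x_i'+\pi_1(1+e^{x_i})$, and by induction $x_i'\ge x_i/\delta$. Uniformly on $\Theta$, it follows that $x_{i+1}'/x_i'=x_{i+1}(1+O(1/x_i))$.

Since $\log x_{i+1}=x_i+O(1)$, (19) gives the same expansion for $\Lambda(x_{i+1})/\Lambda(x_i)$. The series $\sum_{i\ge1}1/x_i$ converges uniformly. Treating finitely many indices by compactness, we obtain

$$c\Lambda(x_i)\le x_i'\le C\Lambda(x_i)\qquad(i\ge1,\ \delta\in\Theta).\tag{20}$$

**Step 2: upper bound.** From now on, $x_i$ and $q_i$ without an argument refer to $\eta$. Let $m$ be the largest index with $x_m\le\frac12\log n$. Then $x_m\ge\log\log n-C$, so $1/\Lambda(x_m)\le C\psi_n$. Also $x_{m+2}\ge c\sqrt n$ and $\sum_{i\le m}1/q_i\le C\sqrt n$.

Outside an event of probability $O(n^{-1/2})$, the waits $G_0,\dots,G_m$ are therefore completed by time $n$, and $G_{m+2}$ is not. We work on this event. The variables $E_i=q_iG_i$ satisfy $\mathbb EE_i^2\le2$ and $\mathbb P(E_i\le y)\le y$. As functions of $x\ge0$, $\log q$ has slope in $[-1,-1/2]$ and $\log(1-q)$ has slope $q$. Let $\delta$ be the MLE.

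*Suppose $\delta>\eta$.* Within wait $i$, the pulls of arm 2 contribute at most $E_i\min(h_i,2)$ to $\ell_n(\delta)-\ell_n(\eta)$. Those in wait $m+2$ contribute at most $2nq_{m+2}\le1$. The pull of arm 1 that completes wait $i$ contributes at most $-h_i/2$. By (18),

$$0\le-\frac{h_m}2+\sqrt{2h_m}\,S+2E_{m+1}+1,\qquad S=\sum_{i\le m}\vartheta^{(m-i)/2}E_i.$$

Hence $h_m\le C(S^2+E_{m+1}+1)$, and the right side has bounded expectation. By (20), $\delta-\eta\le Ch_m/\Lambda(x_m)$.

*Suppose $\delta<\eta$.* Put $r_i=q_i(\delta)/q_i\in[e^{h_i/2},e^{h_i}]$. An incomplete wait contributes a nonpositive amount. A completed one contributes at most

$$\log r_i-(G_i-1)(q_i(\delta)-q_i)\le\log r_i-E_i(r_i-1)+q_i(\delta).$$

Use $\sum_iq_i(\delta)\le C$, apply (18) for $i\le m$, and maximize over $r_{m+1}\ge1$. With $Y_i=(\log(1/E_i))_+$, this gives

$$E_m(e^{h_m/2}-1)\le C(1+h_m)+Y_{m+1}.$$

Hence $h_m\le C(1+Y_m+Y_{m+1})$, and the right side has a bounded second moment.

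If $h_m\le x_m/2$, then (19) and (20) give $\eta-\delta\le Ch_m/\Lambda(x_m)$. Otherwise $\Lambda(x_m)\le x_m^2\le4h_m^2$, so $\eta-\delta\le4Rh_m^2/\Lambda(x_m)$. Taking expectations in all cases proves the upper bound.

**Step 3: lower bound.** We look for $R'\in(r,R)$, $\eta\in[r,R']$ and $m$ such that $x_{m+1}(\eta)=2\log n$. For any fixed $R'$, this is possible for infinitely many $n$, because the lengths of the intervals $[x_i(r),x_i(R')]$ tend to infinity.

If $2R>r(3+e^{2r\pi_1})$, choose $R'$ with $x_1(R')\ge x_2(r)$. By induction, $x_i(R')\ge x_{i+1}(r)$ for all $i\ge1$. The intervals then cover a half-line, and every large $n$ is possible.

For such $\eta$ and $m$, we have $x_m(\eta)=\log\log n+O(1)$. Let $\delta=\eta+c_0\psi_n$, which lies in $\Theta$ for large $n$. By (19) and (20), $x_m'\le C/\psi_n$ as long as $x_m$ has increased by at most one. So $h_m\le Cc_0$ if $c_0$ is small.

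The total variation distance between geometric laws with parameters $q\ge\tilde q$ is at most $1-\tilde q/q$. For $G_i$, this is at most $h_i$. Under either rate, $G_{m+1}>n$ with probability at least $1-1/n$, and then $G_0,\dots,G_m$ determine the data. By (18), the total variation distance between the two laws of $I_1^n$ is at most

$$\sum_{i\le m}h_i+\frac2n\le Cc_0+\frac2n\le\frac12$$

for $c_0$ small and $n$ large. Le Cam's two-point bound (Tsybakov, 2009, Chapter 2) then shows that every estimator has risk at least $(\delta-\eta)/8=c_0\psi_n/8$ at one of the two rates. ∎
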